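\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Probability Navigation Function for Gaussian Sphere Worlds:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hacohen, Shoval and Shvalb adapted the navigation function (NF) of Koditschek and Rimon to a ball-shaped robot and obstacles whose positions have isotropic Gaussian errors. We give a short proof of their main result. Suppose that the dimension is at least two, that the closed safety balls around the obstacles are disjoint and interior to the permitted region, and that the target is interior to the free space. Then their function is a NF for every sufficiently large integer exponent. At each free configuration, the probability of hitting an obstacle is at most its value on the safety sphere of that obstacle.

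After a logarithm is taken, a single inequality excludes critical points near the outer boundary, excludes spurious minima, and gives the Morse property. It also yields an explicit sufficient exponent.
\end{abstract}

\section{Introduction}

A navigation function reduces motion planning to gradient descent: from almost every starting point, the descent path reaches the target without leaving the free space. Koditschek and Rimon \cite{KR} constructed such a function for a ball with spherical holes. It has the form $\gamma/(\gamma^k+\beta)^{1/k}$, where $\gamma$ is the squared distance to the target, $\beta$ vanishes on the boundary, and $k$ is large. Filippidis and Kyriakopoulos computed an explicit sufficient $k$ \cite{FK1} and extended the construction to sufficiently curved obstacles \cite{FK2}. Paternain, Koditschek and Ribeiro \cite{PKR} treated strongly convex potentials and obstacles under a curvature condition.

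A second approach makes the analysis easier by changing the function. Loizou and Rimon \cite{LR} shrink the obstacles to points and use a sum of logarithms, which is harmonic in the plane. Verginis and Dimarogonas \cite{VD} use barriers of finite range, so that only one obstacle acts at a time.

Hacohen, Shoval and Shvalb \cite{HSS} kept the function of \cite{KR} but built $\beta$ from collision probabilities. They call the result a \emph{Probability NF} (PNF). Their argument follows \cite{KR}. It expands the Hessian of $\gamma^k/\beta$ by the product rule, and has separate propositions for points far from the boundary, points near the outer boundary, the absence of local minima, and non-degeneracy. Four small thresholds must then be reconciled with $k$. The proof in \cite{PKR} also treats minima and non-degeneracy separately.

This paper replaces those four propositions by one short one, Proposition \ref{saddle}, and replaces the special functions of \cite{HSS} by a one-line derivative. We work with $\log(\gamma^k/\beta)$. The Hessian of its attractive term is a multiple of a reflection, so its norm is known exactly, and the critical point equation bounds that norm. The bound shows that the nearest obstacle determines the sign of every eigenvalue.

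Several ingredients are borrowed. Pairing the gradient with the direction from the target, and testing the Hessian tangentially and radially, go back to \cite{KR}. So does the geometric reason that a ball cannot create a minimum, which became the curvature conditions of \cite{FK2,PKR}. The logarithmic form is the classical barrier function \cite{FM}, and is used for point obstacles in \cite{LR}. Our contribution is the single estimate (\ref{key}), the proof that it gives, and the resulting bound on $k$.

\subsection{Problem formulation}

We use the model of \cite{HSS} in $\R^n$, $n\ge2$. The robot, the $N$ obstacles and the workspace are balls. Their centers are independent Gaussian vectors with isotropic covariances, and the respective means are $q$, then $q_1,\dots,q_N$, and $q_0$. (In \cite{HSS} a general covariance is first replaced by an isotropic one. All probabilities below refer to the isotropic model.) We place the target at the origin.

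For $i\ge1$, let $R_i>0$ be the sum of the radii of the robot and of obstacle $i$. Let $R_0>0$ be the radius of the workspace minus that of the robot. The position of the robot relative to body $j$ is $q-q_j+Z_j$, where $Z_j\sim\mathcal N(0,\sigma_jI)$, and we assume that each variance $\sigma_j$ is positive. Put
\[
p_j(q)=\Pr\bigl(\|q-q_j+Z_j\|\le R_j\bigr),\qquad 0\le j\le N .
\]
Thus $p_i$, $i\ge1$, is the probability of hitting obstacle $i$, and $1-p_0$ is the probability of crossing the workspace boundary. The question is the following.

\begin{quote}\textbf{\textit{For which exponents does descent along the function of \cite{HSS} lead almost every start to the target, while these probabilities stay below prescribed levels?}}\end{quote}

\section{The probability for collision}

\subsection{Convolution of a ball with a Gaussian}

\begin{lemma}\label{gauss}
Each $p_j$ is analytic on $\R^n$ and has the form $p_j(q)=P_j(\|q-q_j\|)$, where $P_j'(r)<0$ for $r>0$.
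\end{lemma}

\begin{proof}
We drop the index. The function
\[
p(q)=(2\pi\sigma)^{-n/2}\int_{\|y\|\le R}e^{-\|q-q_j-y\|^2/2\sigma}\,dy
\]
is radial about $q_j$. It is analytic because the integrand is entire in $q$ and the domain is compact. Cut the ball into chords parallel to $q-q_j$. The chord over $z\in\R^{n-1}$ has half-length $\ell=\sqrt{R^2-\|z\|^2}$, so
\[
P(r)=(2\pi\sigma)^{-n/2}\int_{\|z\|\le R}e^{-\|z\|^2/2\sigma}\int_{r-\ell}^{r+\ell}e^{-u^2/2\sigma}\,du\,dz .
\]
Differentiating gives, for $r>0$,
\begin{equation}\label{Pprime}
P'(r)=-2(2\pi\sigma)^{-n/2}e^{-(r^2+R^2)/2\sigma}\int_{\|z\|\le R}\sinh(r\ell/\sigma)\,dz<0 .
\end{equation}
\end{proof}

\subsection{Permitted collision probability}

Choose safety radii $\rho_0,\dots,\rho_N>0$. They determine the spheres $S_j=\{q:\|q-q_j\|=\rho_j\}$ and the levels
\[
\Delta_0=1-P_0(\rho_0),\qquad \Delta_i=P_i(\rho_i)\quad(i\ge1).
\]
Since $P_j$ decreases from $P_j(0)$ to $0$, one may instead prescribe $P_j(\rho_j)$ anywhere in that open range and solve for $\rho_j$. We allow arbitrary radii, so the radii $R_{\Delta_j}$ of \cite{HSS} are included (see Section \ref{examples}). The free space is
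\[
\F=\{q:\ \|q-q_0\|\le\rho_0,\ \ \|q-q_i\|\ge\rho_i\ \text{ for } 1\le i\le N\}.
\]
Throughout we make the sphere-world assumption of \cite{KR,HSS}.

\medskip\noindent{\bf Assumption.} The closed balls bounded by $S_1,\dots,S_N$ are pairwise disjoint and lie in the open ball bounded by $S_0$. The target $0$ is an interior point of $\F$.

\section{The Probability Navigation Function}

Define
\[
\beta_0=p_0-P_0(\rho_0),\qquad \beta_i=P_i(\rho_i)-p_i\quad(i\ge1),\qquad \beta=\prod_{j=0}^N\beta_j,
\]
and, for a positive integer $k$,\footnote{This is the function analyzed in \cite[Section 4]{HSS}. Equation (13) there prints $\gamma^2$ in place of $\gamma$, which would make the minimum at the target degenerate.}
\[
\varphi=\frac{\gamma}{(\gamma^k+\beta)^{1/k}},\qquad \gamma(q)=\|q\|^2 .
\]
By Lemma \ref{gauss}, each $\beta_j$ is analytic and
\begin{equation}\label{radial}
\beta_j(q)=b_j(\|q-q_j\|),\qquad b_j(\rho_j)=0,\qquad b_0'(r)<0<b_i'(r)\quad(r>0,\ i\ge1).
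\end{equation}
These are the only properties needed to show that $\varphi$ is a NF. In particular, the $\beta_j$ may be multiplied by positive constants, such as the normalizing factors of \cite{HSS}.

Write $h_j=\log\beta_j$ where $\beta_j>0$, and let $D=2\rho_0$, so that $\|q\|\le D$ on $\F$. Fix $d>0$ such that the sets $\{0\},S_0,\dots,S_N$ are at mutual distance at least $2d$. Then fix $C>0$ such that
\begin{align}
\frac{\|\nabla h_j(q)\|}{d}+\|\nabla^2h_j(q)\|&\le C &&\text{for } q\in\F,\ \operatorname{dist}(q,S_j)\ge d,\ 0\le j\le N,\label{far}\\
\frac1{r^2}+\frac{b_i''(r)}{r\,b_i'(r)}&\le C &&\text{for } \rho_i\le r\le\rho_i+d,\ 1\le i\le N.\label{near}
\end{align}
Matrix norms are operator norms. Such a $C$ exists because the left sides are continuous functions on compact sets, and it does not depend on $k$. The Appendix gives a value in closed form, which the proof does not need.

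\section{Why is $\varphi$ a Probabilistic Navigation Function?}

\noindent{\bf Definition} (\cite{KR}). A map $\varphi:\F\to[0,1]$ is a \emph{navigation function} if it is:
\begin{enumerate}
\item \emph{analytic} on $\F$;
\item \emph{polar}: its only local minimum is the target;
\item \emph{Morse}: its critical points are non-degenerate;
\item \emph{admissible}: $\varphi^{-1}(1)=\partial\F$.
\end{enumerate}

\noindent{\bf Definition} (after \cite{HSS}). A NF is \emph{probabilistic} at level $\Delta$ if, at each point of $\F$, the probability of collision with each obstacle and with the workspace boundary is at most $\Delta$.

\begin{theorem}\label{main}
Let $n\ge2$, let the Assumption hold, and let $k$ be an integer with
\[
k>(N+1)\,CD^2 .
\]
\begin{enumerate}
\item[(i)] $\varphi$ is a NF on $\F$. At each critical point other than the target, its Hessian has one positive and $n-1$ negative eigenvalues.
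\item[(ii)] $\varphi$ is a probabilistic NF at every level $\Delta\ge\max_j\Delta_j$. At each point of $\F$, the probability of any collision at all is at most $\sum_j\Delta_j$.
\item[(iii)] Every solution of $\dot q=-\nabla\varphi(q)$ that starts in $\F$ stays in $\F$. For almost every start it converges to the target.
\end{enumerate}
\end{theorem}

Proposition \ref{easy} deals with the target and the boundary. Proposition \ref{saddle} deals with all other points.

\begin{pro}\label{easy}
The map $\varphi:\F\to[0,1]$ is analytic and admissible, and the target is a non-degenerate minimum. On $\partial\F$ the vector $-\nabla\varphi$ is nonzero and points into $\F$.
\end{pro}

\begin{proof}
The function $\beta$ is positive in the interior of $\F$ and zero on $\partial\F$, where $\gamma>0$. Hence $\gamma^k+\beta>0$ on $\F$, so $\varphi$ is analytic. Also $0\le\varphi\le1$, with $\varphi=1$ exactly on $\partial\F$. Near the target, $\varphi(q)=\beta(0)^{-1/k}\|q\|^2+O(\|q\|^3)$. Elsewhere $\varphi=(1+\beta/\gamma^k)^{-1/k}$, so on $S_i$
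\[
-\nabla\varphi=\frac{1}{k\gamma^k}\Bigl(\prod_{j\ne i}\beta_j\Bigr)\nabla\beta_i .
\]
By (\ref{radial}), this is a positive multiple of the inward normal.
\end{proof}

\begin{pro}\label{saddle}
If $k>(N+1)CD^2$ and $q\ne0$ is an interior critical point of $\varphi$, then $\nabla^2\varphi(q)$ has one positive and $n-1$ negative eigenvalues.
\end{pro}

\begin{proof}
Near $q$ we have $\varphi=(1+e^{-f})^{-1/k}$, where
\[
f=k\log\gamma-\sum_{j=0}^Nh_j .
\]
So $\nabla f(q)=0$, and $\nabla^2\varphi(q)$ is a positive multiple of $\nabla^2f(q)$. Put $t=2k/\|q\|^2$, and note that $t>2(N+1)C$. The equation $q\cdot\nabla f(q)=0$ reads
\begin{equation}\label{balance}
2k=\sum_{j=0}^N q\cdot\nabla h_j(q).
\end{equation}
If $q$ were at distance at least $d$ from every sphere, (\ref{far}) would give $2k\le(N+1)CdD$, which is false because $d\le D$. Hence $\operatorname{dist}(q,S_i)<d$ for some $i$. Then $q$ is farther than $d$ from the other spheres and from the origin. By (\ref{far}), the function $w=\sum_{j\ne i}h_j$ satisfies $\|\nabla w\|/\|q\|+\|\nabla^2w\|\le NC$ at $q$.

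Let $r=\|q-q_i\|$ and $g=\log b_i$. Then $\nabla h_i(q)=a(q-q_i)$, with $a=g'(r)/r$. The point $q$ is closer to $S_i$ than the origin is. Thus $r<\|q_i\|$ and $a>0$ if $i\ge1$, while $r>\|q_0\|$ and $a<0$ if $i=0$. In both cases
\[
q\cdot\nabla h_i(q)=\frac a2\bigl(\|q\|^2+r^2-\|q_i\|^2\bigr)\le\frac a2\|q\|^2 .
\]
Substituting in (\ref{balance}) and dividing by $\|q\|^2$, we obtain
\begin{equation}\label{key}
t+\|\nabla^2w\|\le\frac a2+NC .
\end{equation}
Since $NC<t/2$, this forces $a>t>2(N+1)C$. In particular $a>0$, so $i\ne0$.

Now write
\[
\nabla^2f(q)=-\nabla^2h_i+E,\qquad E=t\Bigl(I-\frac{2qq^T}{\|q\|^2}\Bigr)-\nabla^2w .
\]
The matrix in parentheses is a reflection and has norm one. So (\ref{key}) gives $\|E\|\le a/2+NC<a$. Since $h_i$ is radial, $-\nabla^2h_i$ has the eigenvalue $-a$ on the hyperplane $(q-q_i)^\perp$. Its eigenvalue along $q-q_i$ is
\[
-g''(r)=ar^2\Bigl(a-\frac{b_i''(r)}{r\,b_i'(r)}\Bigr)\ge a,
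\]
by (\ref{near}) and $a>C$. Adding $E$ therefore leaves the quadratic form negative definite on the hyperplane and positive along $q-q_i$. This gives $n-1$ negative eigenvalues and one positive eigenvalue.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By the two propositions, every critical point is non-degenerate and no boundary point is a local minimum. Since $n-1\ge1$, no interior point other than the target is a local minimum either.

(ii) On $\F$ all $\beta_j$ are nonnegative, that is, $1-p_0\le\Delta_0$ and $p_i\le\Delta_i$ for $i\ge1$. The second claim is the union bound.

(iii) This is the standard consequence of (i); compare \cite[Theorem 1]{PKR}. The set $\F$ is forward invariant by Proposition \ref{easy}. The critical points are isolated, hence finite in number, so every descent path converges to one of them. By the stable manifold theorem, the starts attracted to a non-degenerate critical point lie in an immersed manifold whose dimension is the number of positive eigenvalues of the Hessian. For each saddle this is a curve, which has measure zero.
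\end{proof}

\section{Two Examples}\label{examples}

\noindent{\bf Deterministic obstacles.} The functions $b_0(r)=\rho_0^2-r^2$ and $b_i(r)=r^2-\rho_i^2$ satisfy (\ref{radial}). The proof of part (i) is therefore also a proof of the sphere-world theorem of \cite{KR}.

\medskip\noindent{\bf Radii chosen by mass.} In \cite[Section 2.6]{HSS}, the safety radius $R_\Delta$ of an obstacle is chosen so that its ball holds a fraction $\Delta$ of the integral of $p_i$. Theorem \ref{main} applies to these radii whenever they satisfy the Assumption. The descent path then never enters the safety balls, and the probability of hitting obstacle $i$ is at most the threshold $P_i(R_\Delta)$.

That threshold need not be bounded by $\Delta$ or by $1-\Delta$. Indeed, fix $0<\Delta<1$ and let $\sigma_i\to0$. The normalized $p_i$ tends to the uniform density on a ball of radius $R_i$. Hence $R_\Delta\to\Delta^{1/n}R_i<R_i$, and $P_i(R_\Delta)\to1$. To bound the actual probability by $\Delta$, one must choose the radii so that $\Delta_j\le\Delta$, as in part (ii).

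\section{Summary}

We proved that the function of \cite{HSS} is a probabilistic NF for all large integers $k$, in dimension $n\ge2$, for isotropic Gaussian errors and disjoint safety balls. The Gaussian enters only through its analyticity, its symmetry and the sign of (\ref{Pprime}). The signs of all the eigenvalues at a saddle come from inequality (\ref{key}). The collision bound holds at each configuration separately; we do not estimate the probability accumulated along a whole path. Our bound on $k$ is sufficient, and we do not claim that it is sharp.

\appendix
\section*{Appendix}

The following lemma expresses a sufficient exponent directly in terms of the data. It is not used above.

\begin{lemma}
Choose $d$ so that, in addition, $d\le\rho_i$ for $i\ge1$ and $d\le\sigma_j/\max\{D,R_j\}$ for all $j$. Then (\ref{far}) and (\ref{near}) hold with $C=54/d^2$. Hence Theorem \ref{main} applies to every integer
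\[
k>54\,(N+1)\,(D/d)^2 .
\]
\end{lemma}

\begin{proof}
Fix $j$, drop the index, and put $m(r)=|b'(r)|/r$. Only $r\le D$ occurs in (\ref{far}) and (\ref{near}). By (\ref{Pprime}), $m$ is a constant multiple of $e^{-r^2/2\sigma}J(r)$, where
\[
J(r)=\int_{\|z\|\le R}\frac{\sinh(r\ell/\sigma)}{r}\,dz .
\]
For $x\ge0$ we have $0\le x\cosh x-\sinh x\le x\sinh x$, so $0\le J'\le(R/\sigma)J$. Thus $-r/\sigma\le m'/m\le R/\sigma$, and $|m'|\le m/d$ on $(0,D]$. The left side of (\ref{near}) equals $2/r^2+m'/(rm)$, which is at most $3/d^2$.

For (\ref{far}), let $r\in(0,D]$ be on the free side of $\rho$, with $|r-\rho|\ge d$. Let $K$ be the interval of length $d$ that starts at $r$ and extends toward $\rho$. On $K$ we have $m\ge m(r)/e$, and the midpoint of $K$ is at least $\frac12\max\{r,d\}$. Therefore
\[
b(r)\ge\int_K s\,m(s)\,ds\ge\frac{m(r)\,d\max\{r,d\}}{2e}.
\]
With $g=\log b$ and $2e<6$, this gives $|g'|=rm/b\le6/d$ and $|g'|/r\le6/d^2$. Also
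\[
|g''|\le\frac{m+r|m'|}{b}+(g')^2\le\frac{6+6+36}{d^2}.
\]
The eigenvalues of $\nabla^2h$ are $g'/r$ and $g''$, so the left side of (\ref{far}) is at most $(6+48)/d^2$. The case $r=0$, which arises only for $j=0$, follows by continuity.
\end{proof}

\end{document}
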